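# Every Distribution Has Its Price: Instance-Optimal Identity Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity testing asks whether a stream of samples comes from a known distribution $q$ or from one at total variation distance more than $\varepsilon$ from $q$. Its sample complexity has been studied in detail for each individual $q$. Its memory complexity, the number of states a time-invariant machine needs when samples are unlimited, has had no such theory. In this work we determine the memory complexity of randomized identity testing, up to universal constant factors, for *every* reference distribution $q$, *every* distance $\varepsilon\in(0,1)$ and *every* error probability $\delta\le 1/3$. The answer is an explicit function of the sorted probabilities of $q$. For constant $\delta$, a budget of order $k$ states buys a testing radius equal to the mass outside the $k$ heaviest symbols, plus $1/k$ times the $\ell_{2/3}$ quasi-norm of those symbols with the largest removed. Our upper and lower bounds hold at the same distance $\varepsilon$, which matters because rescaling $\varepsilon$ by a constant can change the answer polynomially. The optimal tester is a simple random walk. The lower bound rests on a bound for the second derivatives of the stationary log-odds of an arbitrary, possibly nonreversible, Markov chain.

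## 1 Introduction

Checking a model against data is one of the basic tasks of learning theory and statistics. In *identity testing* we know a distribution $q$ on $[n]=\{1,\dots,n\}$, observe independent samples from an unknown distribution $p$, and must decide between

$$p=q\qquad\text{and}\qquad d(p,q)>\varepsilon .$$

Here $d$ is the total variation distance,

$$d(p,q)=\sum_i (q_i-p_i)_+=1-\sum_i\min\{p_i,q_i\}.\tag{1}$$

**Finite-state testers.** When data are plentiful and the device that reads them is small, the scarce resource is memory. We use the model of Hellman and Cover [12], surveyed in [3]. A *machine* with $S$ states consists of an initial state, a set of accepting states, and stochastic $S\times S$ matrices $M_1,\dots,M_n$. On reading symbol $i$, it makes one transition according to $M_i$. It has no clock and no other storage. Under $p$, its state is a Markov chain with transition matrix $P_p=\sum_i p_iM_i$. We write

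$$\operatorname{acc}(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\text{the state at time $t$ is accepting}).$$

**Definition 1.1** (Memory complexity). A machine is a $(q,\varepsilon,\delta)$-*tester* if $\operatorname{acc}(q)\ge1-\delta$, and $\operatorname{acc}(p)\le\delta$ whenever $d(p,q)>\varepsilon$. The least number of states of such a machine is $S^*(q,\varepsilon,\delta)$.

**Known bounds on memory.** The closest work is that of Berg, Ordentlich and Shayevitz [2], who treat uniform $q$ and constant $\delta$. They construct a deterministic tester with $O(n\log n/\varepsilon)$ states and prove that $\Omega(n+1/\varepsilon)$ states are needed even with randomization. Goldreich's randomized reduction [11] transfers the upper bound to any $q$, but the result ignores the shape of $q$. The same model has been used for estimating a bias [13] and an entropy [4]. A separate line of work trades bits of memory against samples for testers that may keep a clock [7, 8, 15].

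**Instance optimality.** Much more is known about samples. The worst case over $q$ is $\Theta(\sqrt n/\varepsilon^2)$ [16, 19], and its dependence on $\delta$ was found in [9]. Valiant and Valiant [19] showed that the cost of an individual $q$ is governed by a truncated $\ell_{2/3}$ quasi-norm; see also [1, 5]. Their upper and lower bounds truncate $q$ at different multiples of $\varepsilon$, and can be far apart. Canonne [6] posed the removal of this slack as an open problem, and recent work addresses the sample complexity at every distance and confidence level [20].

## 2 Contributions

We ask the instance-optimal question for memory: given $q$, $\varepsilon$ and $\delta$, how many states are needed? We answer it up to universal constants, with no slack in $\varepsilon$.

Symbols with $q_i=0$ change $S^*$ by at most one, since the machine can reject permanently on seeing one. If $q$ is a point mass, two states suffice. We therefore assume

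$$n\ge2,\qquad q_1\ge q_2\ge\dots\ge q_n>0,$$

and put $q_i=0$ for $i>n$.

**A formula for every instance.** Let $\Lambda=\log(1/\delta)$. Define

$$\tau_k=\sum_{i>k}q_i,\qquad h_k=1-\tau_k,\qquad V_k=\Big(\sum_{i=2}^kq_i^{2/3}\Big)^{3/2},\qquad L_k=\min\{\tau_1,h_k\}.$$

For an integer $k>\Lambda/3$, define the *radius*

$$r(k)=\tau_k+\frac{\sqrt\Lambda\,V_k+\Lambda L_k}{k}.\tag{2}$$

When $\delta>e^{-3}$, this covers all $k\ge1$. Integers $1\le k\le\Lambda/3$ describe machines whose error is exponentially small in their size. For these, put

$$B=\lfloor e^{\Lambda/k}\rfloor\ge20,\qquad \nu=\min\{i:\tau_i\le B^{-2}\},\qquad g=\frac{h_{kB^3}}{B^3},$$

and define

$$r(k)=\max\Big\{\min\big\{B\tau_1,\tfrac14\big\},\ 1-q_\nu-g\Big\}.\tag{3}$$

Since $r(k)\to0$ as $k\to\infty$, the quantity

$$\Phi(q,\varepsilon,\delta)=\min\{k\ge1: r(k)\le\varepsilon\}$$

is finite.

**Theorem 2.1.** For every such $q$, every $\varepsilon\in(0,1)$ and every $\delta\in(0,1/3]$,

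$$2^{-20}\,\Phi(q,\varepsilon,\delta)\le S^*(q,\varepsilon,\delta)\le2^{10}\,\Phi(q,\varepsilon,\delta).$$

The two inequalities are Theorems 4.8 and 3.5. They determine the optimal number of memory *bits* up to a universal additive constant. We have not optimized the constants.

**The distance is not rescaled.** The same $\varepsilon$ appears on both sides of Theorem 2.1. For Zipf's law $q_i\propto1/i$, the theorem gives $S^*=\Theta(n^{1-\varepsilon})$ at fixed $\varepsilon$ and $\delta$. Bounds that lose a constant factor in $\varepsilon$ cannot even identify this exponent.

**The tester decides in finite time.** Our machine has a single accepting state, which is absorbing. A far distribution ever reaches it with probability at most $\delta$. Under $q$, it is reached within $O(\Phi^4\Lambda/q_n)$ samples with probability at least $1-\delta$. For uniform $q$ this is polynomial in $n$, $1/\varepsilon$ and $\Lambda$, whereas the estimate given in [2] is $n^2e^{O(1/\varepsilon)}$. Our tester uses internal randomness, and we do not characterize deterministic testers.

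**A budget for curvature.** We show that at each positive distribution, an irreducible $S$-state machine has a budget of $2S$ to divide among the symbols. The second derivatives of its log-odds are controlled by the squares of these shares (Lemma 4.4). A maximum principle turns this local statement into a hard distribution for each $q$.

**Notation.** Logarithms are natural, so $\Lambda>1$. We write $p(A)=\sum_{i\in A}p_i$ and let $e_i$ be a coordinate vector. Inequalities between vectors are coordinatewise. The *spread* of a positive distribution $p$ is $\max_i(p_i/q_i)/\min_i(p_i/q_i)$. All lemmas are proved in the supplementary material.

## 3 The Corridor Tester

This section constructs a tester with $O(\Phi)$ states.

**The algorithm.** A *design* is a list of nonempty sets $A_1,\dots,A_J\subseteq[n]$ with positive integer *lengths* $m_1,\dots,m_J$. Its total length is $M=\sum_jm_j$.

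The machine has hubs $1,\dots,J+1$ and two absorbing states, ACCEPT and REJECT. Only ACCEPT is accepting. Hubs $j$ and $j+1$ are joined by a corridor of states $(j,y)$ with $1\le y<4m_j$. We identify $(j,0)$ with hub $j$ and $(j,4m_j)$ with hub $j+1$. There are $4M+3$ states in all.

> **Algorithm 1** (Corridor tester)
>
> **Parameters:** a design $(A_j,m_j)_{j\le J}$, and $\gamma=\delta/(4J)$.
>
> **Initialization:** start at hub $1$.
>
> For each sample $X$, apply the rule for the current state. With any remaining probability, stay put.
>
> - **Hub $1$.** Go to $(1,1)$ with probability $1/2$, and to REJECT with probability $\gamma/(8m_1)$.
> - **Hub $j$, $2\le j\le J$.** Go to $(j,1)$ with probability $1/2$, and to hub $j-1$ with probability $1/(8m_j)$.
> - **Hub $J+1$.** Go to hub $J$ with probability $1/2$, and to ACCEPT with probability $1/(2J)$.
> - **Corridor state $(j,y)$.** Let $\sigma_y=-1$ if $m_j<y\le3m_j$, and $\sigma_y=1$ otherwise. Flip a fair coin. On heads, go to $(j,y-\sigma_y)$ if $X\in A_j$. On tails, go to $(j,y+\sigma_y)$ with probability $q(A_j)$.

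If $p(A_j)=q(A_j)$, the walk in corridor $j$ is unbiased. A discrepancy of either sign makes the corridor harder to cross.

**Complexity theory.** The analysis is organized around the *score*

$$\Psi(p)=\sum_{j=1}^J\log\cosh\frac{m_j\theta_j}{2},\qquad\theta_j=\log\frac{p(A_j)}{q(A_j)},$$

with $\Psi(p)=\infty$ if some $p(A_j)=0$. The first lemma says that a large score prevents acceptance.

**Lemma 3.1.** Under $q$, Algorithm 1 reaches ACCEPT with probability at least $1-\delta/2$. If $\Psi(p)\ge4\Lambda$, it does so under $p$ with probability at most $\delta$.

The second bounds the waiting time.

**Lemma 3.2.** Under $q$, Algorithm 1 is absorbed within $\lceil600M^4/q_n\rceil\lceil\log_2(2/\delta)\rceil$ steps with probability at least $1-\delta/2$.

It remains to choose a design under which a small score forces a small distance. For (2) we watch the heavy symbols one by one.

**Lemma 3.3.** If $k>\Lambda/3$, there is a design with $M\le101k$ such that $\Psi(p)<4\Lambda$ implies $d(p,q)\le r(k)$.

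For (3) we watch blocks of $B$ consecutive symbols.

**Lemma 3.4.** If $k\le\Lambda/3$, there is a design with $M\le232k$ such that $\Psi(p)<4\Lambda$ implies $d(p,q)\le r(k)$.

**Theorem 3.5.** There is a $(q,\varepsilon,\delta)$-tester with at most $2^{10}\Phi$ states. Its error probability is at most $\delta$ at every time after $O(\Phi^4\Lambda/q_n)$ samples.

*Proof.* Take $k=\Phi$ and the design from Lemma 3.3 or 3.4. The machine has at most $928k+3\le2^{10}k$ states. If $d(p,q)>\varepsilon\ge r(k)$, then $\Psi(p)\ge4\Lambda$. Now apply Lemmas 3.1 and 3.2. ∎

**Discussion.** No single corridor has to be a reliable test. Because the walk can fall back from hub to hub, the difficulties of the corridors multiply, and weak evidence from many symbols accumulates. Each corridor pays $m_j$ for a signal of order $m_j^2\theta_j^2$ when $m_j\theta_j$ is small. Balancing these quantities gives lengths proportional to $q_i^{2/3}$.

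## 4 A Matching Lower Bound

This section shows that every tester needs $\Omega(\Phi)$ states.

**The setup.** Fix a $(q,\varepsilon,\delta)$-tester with at most $S$ states, where $S\ge2$, and fix $\zeta\in(0,1)$. Call a machine *irreducible* if $P_p$ is irreducible for positive $p$ and the machine has both accepting and non-accepting states. Its *log-odds*

$$F(p)=\log\frac{\operatorname{acc}(p)}{1-\operatorname{acc}(p)}$$

are then finite and smooth on positive distributions. As in [2], we first pass to such a machine.

**Lemma 4.1.** There is an irreducible machine with at most $S$ states such that every distribution $p\ge\zeta\delta q$ with $F(p)\ge F(q)-\Lambda$ satisfies $d(p,q)\le\varepsilon$.

From now on $F$ refers to this machine. Call $p$ *plausible* if $p\ge\delta q$ and $F(p)\ge F(q)-\Lambda$.

**Complexity theory.** We use three ways of moving away from $q$. The first is a form of the Hellman–Cover bound [12]. We derive it from the Markov chain tree theorem, which Leighton and Rivest [13] applied to finite-memory estimation.

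**Lemma 4.2.** Every positive distribution with spread at most $e^{\Lambda/S}$ is plausible.

The second removes almost all mass from all but $S$ of the light symbols, without changing the stationary law. It adapts the vertex argument of [2]. We apply it after other perturbations, so that the two gains in distance add.

**Lemma 4.3.** For every plausible $p$ and every integer $\kappa\ge0$,

$$\varepsilon+\zeta\ \ge\ \tau_{\kappa+S}+\sum_{i\le\min\{\kappa,n\}}(q_i-p_i)_+ .$$

In particular, $\varepsilon+\zeta\ge d(p,q)$.

The third rests on the following bound. First-order sensitivity bounds in terms of hitting times are known; see [18]. Our bound is of second order, and its total budget comes from a Foster-type inequality for commute times [10, 17].

**Lemma 4.4.** For every positive distribution $p$ there are $c_1,\dots,c_n\ge0$ with $\sum_ic_i\le2S$ such that, whenever $\sum_iv_i=0$,

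$$\frac{d^2}{dz^2}F(p+zv)\Big|_{z=0}\ \ge\ -5\Big(\sum_i\frac{c_i|v_i|}{p_i}\Big)^2 .$$

The shares $c_i$ depend on $p$. We handle this by using them only at the maximizer of a suitable function. The perturbations move mass within pairs of symbols, as in [16].

**Lemma 4.5.** Let $I$ be a nonempty set of integers $l$ with $2\le 2l\le n$. Let $0<a_l\le q_{2l}/2$ for $l\in I$, and put $a=\sum_{l\in I}a_l$. There are $z_l\in[-a_l,a_l]$ with $\sum_l|z_l|\ge a/2$ such that $p=q+\sum_lz_l(e_{2l}-e_{2l-1})$ satisfies

$$F(p)\ \ge\ F(q)-\frac{160S^2}{a^2}\sum_{l\in I}\frac{a_l^4}{q_{2l}^2}.$$

Choosing $a_l\propto q_{2l}^{2/3}$, the profile used for sample complexity in [19], leads to the radius (2).

**Lemma 4.6.** If $\Lambda<24S$, then $r(2^{19}S)\le\varepsilon+\zeta$.

For the radius (3), Lemmas 4.2 and 4.3 suffice.

**Lemma 4.7.** If $\Lambda\ge24S$, then $r(8S)\le\varepsilon+\zeta$.

**Theorem 4.8.** We have $\Phi(q,\varepsilon,\delta)\le2^{20}S^*(q,\varepsilon,\delta)$.

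*Proof.* Take $S=\max\{S^*,2\}$ and let $\zeta\to0$ in Lemma 4.6 or 4.7. Some $k\le2^{19}S$ satisfies $r(k)\le\varepsilon$, so $\Phi\le2^{19}S\le2^{20}S^*$. ∎

**Discussion.** Each term of (2) has its own cause. The term $\tau_k$ arises because stationarity imposes only $S$ linear equations on $p$. The term $\Lambda L_k/k$ arises because the odds are a ratio of polynomials of degree below $S$ with nonnegative coefficients. The term $\sqrt\Lambda V_k/k$ arises from the curvature budget. Constant losses in the last two terms are absorbed into $k$. The tail mass enters both bounds with coefficient exactly one, which is why $\varepsilon$ need not be rescaled.

## 5 Examples

**Small distances.** Fix $q$ and $\delta$. For all sufficiently small $\varepsilon$,

$$S^*=\Theta\Big(\frac{\sqrt\Lambda\,V_n+\Lambda(1-q_1)}{\varepsilon}\Big),$$

with universal constants. For constant $\delta$ this is $\Theta(V_n/\varepsilon)$, since $V_n\ge1-q_1$. The sample complexity in the same regime is $\Theta(V_n/\varepsilon^2)$ [19]. Thus the number of states is of order $\varepsilon$ times the number of samples, for every $q$.

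**Zipf's law.** Let $q_i=1/(iH_n)$, where $H_n$ is the harmonic number, and fix $\varepsilon$ and $\delta$. For $\Lambda/3<k\le n$ we have $\tau_k=1-H_k/H_n$, and the rest of (2) is $O(1/H_n)$. For $k\le\Lambda/3$, the radius tends to $1$ as $n\to\infty$. Hence $S^*=\Theta(n^{1-\varepsilon})$.

**Steeper power laws.** Let $q_i\propto i^{-\alpha}$, with $\alpha>1$ and $\delta$ fixed. For $\Lambda/3<k\le n/2$ we have $r(k)=\Theta(k^{1-\alpha}+1/k)$. For small $\varepsilon$ and $n$ large in terms of $\varepsilon$, this gives

$$S^*=\Theta\big(\varepsilon^{-\max\{1,\,1/(\alpha-1)\}}\big).$$

The tail determines the cost when $\alpha<2$, and the heavy symbols do when $\alpha>2$.

**The uniform distribution.** For $\varepsilon<1/4$, the condition $r(k)\le\varepsilon$ forces $k>\Lambda/3$ and $k>3n/4$. Then $V_k=\Theta(\sqrt n)$ and $L_k=\Theta(1)$. In the case studied in [2], the randomized complexity is therefore

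$$S^*=\Theta\Big(n+\frac{\sqrt{n\Lambda}+\Lambda}{\varepsilon}\Big).$$

---

# Supplementary Material

## A Auxiliary Lemmas

**Lemma A.1.** For real $y$ and $u\in[0,1]$,

$$\log\cosh y\ge|y|-\log2\qquad\text{and}\qquad\log\cosh y\ge u|y|-u^2 .$$

*Proof.* The first bound is $\cosh y\ge e^{|y|}/2$. For the second, Jensen's inequality with weights $(1\pm u)/2$ gives

$$\log\cosh y\ge u|y|-\sum_\pm\tfrac{1\pm u}{2}\log(1\pm u).$$

Now use $\log(1\pm u)\le\pm u$. ∎

The next two facts are standard.

**Lemma A.2** (Gambler's ruin [14]). Consider a birth–death chain on $\{0,\dots,N\}$. Suppose that at each interior point $y$, the ratio of the left to the right transition probability is $\rho_y\in(0,\infty)$. Started at $1$, the chain hits $N$ before $0$ with probability

$$\Big(\sum_{y=0}^{N-1}\rho_1\cdots\rho_y\Big)^{-1}.$$

**Lemma A.3** (Matrix-tree and Markov chain tree theorems; see [13]). Let $P$ be an irreducible stochastic matrix. Let $Z_x$ be the determinant of $I-P$ with row and column $x$ removed. Then $Z_x$ is the sum, over spanning trees directed towards $x$, of the product of the transition probabilities of their edges. The stationary law is $\pi_x=Z_x/\sum_sZ_s$.

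For an irreducible machine, let $Z_+(p)$ and $Z_-(p)$ be the sums of $Z_x$ over accepting and non-accepting states. By Lemma A.3, they are homogeneous polynomials in $p$ with nonnegative coefficients and a common degree less than $S$. Moreover,

$$\operatorname{acc}(p)=\frac{Z_+(p)}{Z_+(p)+Z_-(p)},\qquad F(p)=\log\frac{Z_+(p)}{Z_-(p)}.$$

Comparing monomials shows that, for positive $p$ and $p'$,

$$|F(p')-F(p)|\le S\log\frac{\max_i p'_i/p_i}{\min_i p'_i/p_i}.\tag{4}$$

For an irreducible chain, let $H(s,t)$ be the expected time to hit $t$ from $s$, with $H(t,t)=0$. Let $C(s,t)=H(s,t)+H(t,s)$. Conditioning on the first step, and using that the mean return time to $t$ is $1/\pi_t$, gives

$$(I-P)H(\cdot,t)=\mathbf 1-e_t/\pi_t.\tag{5}$$

The following inequality is known (see [10, 17]). We include a proof.

**Lemma A.4.** An irreducible chain with at most $S$ states satisfies $\sum_{s,t}\pi_sP(s,t)C(s,t)\le2(S-1)$.

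*Proof.* Put $b_{st}=e_s-e_t$ and $U=\frac12\sum_{s,t}\pi_sP(s,t)b_{st}b_{st}^\top$. The kernel of $U$ consists of the constant vectors. By stationarity, $f^\top Uf=f^\top\operatorname{diag}(\pi)(I-P)f$ for every $f$.

Take $f=H(\cdot,t)-H(\cdot,s)$. By (5), $\operatorname{diag}(\pi)(I-P)f=b_{st}$, so

$$f^\top Uf=b_{st}^\top f=C(s,t).$$

Let $U^\dagger$ be the pseudoinverse of $U$. Cauchy–Schwarz gives $(b_{st}^\top f)^2\le(b_{st}^\top U^\dagger b_{st})(f^\top Uf)$, and hence $C(s,t)\le b_{st}^\top U^\dagger b_{st}$. The sum in the lemma is therefore at most $2\operatorname{tr}(U^\dagger U)\le2(S-1)$. ∎

## B Proofs for Algorithm 1

### B.1 Proof of Lemma 3.1

If $p(A_j)=0$, the walk cannot move right in the middle of corridor $j$, so it never accepts. Assume that all $p(A_j)$ are positive.

Fix $j$ and write $m=m_j$, $\theta=\theta_j$. The left-to-right ratio at $(j,y)$ is $e^{\sigma_y\theta}$. The partial sums $\eta_y=\sigma_1+\dots+\sigma_y$ rise from $0$ to $m$, fall to $-m$, and rise again. They satisfy

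$$\eta_{y+2m}=-\eta_y\quad(0\le y<2m),\qquad\sum_{y=0}^{2m-1}\eta_y=m^2 .$$

By Lemma A.2, the walk from $(j,1)$ crosses the corridor with probability $1/(4m\rho_j)$, where

$$\rho_j=\frac1{4m}\sum_{y=0}^{4m-1}e^{\theta\eta_y}=\frac1{2m}\sum_{y=0}^{2m-1}\cosh(\theta\eta_y)\ge\cosh\frac{m\theta}2 .$$

The last step is Jensen's inequality. Under $q$, every $\rho_j$ equals $1$.

Now record only the successive distinct hubs and absorbing states. This is a birth–death chain on REJECT, $1,\dots,J+1$, ACCEPT. Its left-to-right ratios are $\gamma\rho_1,\rho_2,\dots,\rho_J,J$. By Lemma A.2, it accepts with probability

$$\Big(1+\gamma\sum_{j=1}^J\rho_1\cdots\rho_j+\gamma J\rho_1\cdots\rho_J\Big)^{-1}.$$

Under $q$ this equals $1/(1+\delta/2)\ge1-\delta/2$. In general it is at most $(4/\delta)e^{-\Psi(p)}$. If $\Psi(p)\ge4\Lambda$, this is at most $4\delta^3\le\delta$. ∎

### B.2 Proof of Lemma 3.2

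Under $q$, a corridor state moves with probability $q(A_j)\ge q_n$, equally likely in either direction. Leaving corridor $j$ takes at most $4m_j^2/q_n$ expected steps from any position, and at most $4m_j/q_n$ from $(j,1)$.

One step at hub $j\le J$, together with any excursion it starts, therefore takes at most $3m_j/q_n$ expected steps. It ends away from hub $j$ with probability at least $1/(8m_j)$. So one move of the recorded chain takes at most $24M^2/q_n$ expected steps. This bound also holds at hub $J+1$.

Until absorption, the recorded chain is a walk on a path with conductances $\gamma,1,\dots,1,1/J$. The total conductance is at most $J+2$, and the resistance from any hub to ACCEPT is at most $2J$. By the commute time identity [14], absorption takes at most $2(J+2)\cdot2J\le12M^2$ expected moves.

Thus the expected absorption time from any state is at most $300M^4/q_n$. By Markov's inequality, each period of $\lceil600M^4/q_n\rceil$ steps ends in absorption with conditional probability at least $1/2$. The claim follows. ∎

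### B.3 Proof of Lemma 3.3

Write $W=V_k^{2/3}$ and $E=(\sqrt\Lambda V_k+\Lambda L_k)/k$. The design consists of:

- the set $A_1$, which is whichever of $\{1\}$ and $\{2,\dots,n\}$ has smaller $q$-mass, with length $60k$;
- the sets $A_i=\{i\}$ for $2\le i\le\min\{k,n\}$, with lengths $m_i=\big\lceil20k\big(q_i^{2/3}/W+q_i/L_k\big)\big\rceil$.

Since $\sum_{i=2}^kq_i\le L_k$, the total length is at most $101k$. Suppose $\Psi(p)<4\Lambda$.

*The heaviest symbol.* Lemma A.1 gives $30k|\theta_1|\le5\Lambda$, so $|\theta_1|\le\Lambda/(6k)<1/2$. Also $q(A_1)=\min\{q_1,\tau_1\}\le L_k$. Hence

$$|q_1-p_1|=q(A_1)\,|e^{\theta_1}-1|\le2L_k|\theta_1|\le E/3 .$$

*The other heavy symbols.* For $2\le i\le\min\{k,n\}$, put $u_i=20\Lambda q_i/(Em_i)$. The two terms in $m_i$ give

$$u_i\le\frac{\Lambda L_k}{kE}\le1,\qquad\sum_iu_i^2\le\sum_i\Big(\frac{\Lambda Wq_i^{1/3}}{kE}\Big)^2=\frac{\Lambda^2V_k^2}{k^2E^2}\le\Lambda .$$

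By Lemma A.1,

$$4\Lambda>\sum_i\Big(\frac{u_im_i|\theta_i|}2-u_i^2\Big)\ge\frac{10\Lambda}{E}\sum_iq_i|\theta_i|-\Lambda .$$

Since $(q_i-p_i)_+\le q_i|\theta_i|$, these symbols contribute at most $E/2$ to (1).

The symbols $i>k$ contribute at most $\tau_k$. Altogether, $d(p,q)\le\tau_k+E=r(k)$. ∎

### B.4 Proof of Lemma 3.4

Let $Q=\sum_{l=1}^{8k}q_{lB}$. The design consists of:

- five *main sets*, each of length $32k$ and omitted if empty: $\{1\}$, $\{2,\dots,n\}$, $\{\nu+1,\dots,n\}$, the odd elements of $[\nu]$, and the even elements of $[\nu]$;
- the *blocks* $G_l=\{(l-1)B+1,\dots,lB\}$ for $l\le8k$ with $lB\le n$, of lengths $\lceil64k\,q_{lB}/Q\rceil$.

The total length is at most $160k+72k=232k$. Suppose $\Psi(p)<4\Lambda$.

Call a set of the design *violated* if its $|\theta|$ exceeds $\log B$. We have $B\ge16$ and $\log B\ge\Lambda/(2k)$. By Lemma A.1, a violated set of length $m$ contributes to the score at least

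$$\tfrac m2\log B-\log2\ \ge\ \tfrac m4\log B\ \ge\ \frac{m\Lambda}{8k}.$$

So the violated sets have total length below $32k$. Consequently no main set is violated, and the violated blocks satisfy $\sum q_{lB}\le Q/2$.

Write $o(A)=\sum_{i\in A}\min\{p_i,q_i\}$ and $o=o([n])=1-d(p,q)$. Either $p\le q$ throughout $A$, or some term of $o(A)$ equals $q_i$. Therefore

$$o(A)\ge\min\Big\{p(A),\ \min_{i\in A}q_i\Big\}.\tag{6}$$

*Step 1: $o\ge2g$.* An unviolated block has $p(G_l)\ge q(G_l)/B\ge q_{lB}$, so $o(G_l)\ge q_{lB}$ by (6). Thus $o\ge Q/2$. The main set $\{1\}$ gives $o\ge q_1/B$. Since $q$ is sorted and $B^2\ge8$,

$$h_{kB^3}\le Bq_1+B\sum_{l=1}^{kB^2}q_{lB}\le Bq_1+\frac{B^3Q}8 .$$

Hence $g\le o/B+o/4\le o/2$.

*Step 2: the easy cases.* If $B\tau_1\le1/4$, the main set $\{2,\dots,n\}$ gives

$$d(p,q)\le1-\min\{p_1,q_1\}\le B\tau_1\le r(k).$$

Otherwise $r(k)=\max\{1/4,\,1-q_\nu-g\}$, and we must show

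$$o\ge\min\{3/4,\ q_\nu+g\}.\tag{7}$$

If $q_\nu\le g$, this follows from Step 1. If $p_i<q_i$ for all $i\le\nu$, then $o\ge p([\nu])\ge1-B\tau_\nu\ge3/4$.

*Step 3: the remaining case.* Now $q_\nu>g$, and some $i\le\nu$ has $p_i\ge q_i$. If $q_i\ge3/4$, then (7) holds. Otherwise there is a main set $A\subseteq[\nu]\setminus\{i\}$ with $q(A)\ge1/10$:

- If $q_1\ge3/4$, then $i\ne1$, and we take $A=\{1\}$.
- If $q_1<3/4$, both parity classes of $[\nu]$ have mass at least $(1-\tau_\nu-q_1)/2\ge1/10$. We take the one that avoids $i$.

Then $p(A)\ge1/(10B)\ge B^{-3}\ge g$. By (6), $o(A)\ge g$. So $o\ge q_i+g\ge q_\nu+g$, which proves (7). ∎

## C Proofs for the Lower Bound

### C.1 Proof of Lemma 4.1

If no positive $p$ has $d(p,q)>\varepsilon$, any irreducible two-state machine will do.

Otherwise, delete the states of the tester that cannot be reached from its initial state $s_0$. Both accepting and non-accepting states remain. For $\lambda\in(0,1)$, modify each transition so that it jumps to $s_0$ with probability $\lambda$ and otherwise follows the original rule. This machine is irreducible, and its stationary law is

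$$\lambda\sum_{t\ge0}(1-\lambda)^te_{s_0}^\top P_p^t .$$

Cesàro convergence implies Abel convergence. So its acceptance probability $\operatorname{acc}_\lambda(p)$ tends to $\operatorname{acc}(p)$ as $\lambda\to0$. By (4), the functions $\operatorname{acc}_\lambda$ are equicontinuous on the compact set $K=\{p:p\ge\zeta\delta q\}$. The convergence is therefore uniform on $K$.

Since $(1-\delta)^2/\delta\ge4/3$, we can choose $\delta'\in(\delta,1/2)$ with $2\log\frac{1-\delta'}{\delta'}>\Lambda$. For small $\lambda$, we have $\operatorname{acc}_\lambda(q)\ge1-\delta'$, and $\operatorname{acc}_\lambda(p)\le\delta'$ for every $p\in K$ with $d(p,q)>\varepsilon$. Every such $p$ then has $F(p)<F(q)-\Lambda$. ∎

### C.2 Proof of Lemma 4.2

By (4), $F(p)\ge F(q)-\Lambda$. The largest ratio $p_i/q_i$ is at least $1$, so the smallest is at least $e^{-\Lambda/S}\ge\delta$. ∎

### C.3 Proof of Lemma 4.3

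For $\kappa\ge n$, the claim follows from Lemma 4.1. Let $\kappa<n$, and let the row vector $\pi$ be the stationary law under $p$. Consider all $p'\in\mathbb R^n$ with

$$p'_i=p_i\ \ (i\le\kappa),\qquad p'_i\ge\zeta p_i\ \ (i>\kappa),\qquad\sum_ip'_i\,\pi M_i=\pi .$$

The last condition consists of at most $S$ linear equations, whose sum is $\sum_ip'_i=1$. So these vectors form a bounded polytope of distributions, and it contains $p$. Let $p'$ be a vertex. At most $S$ of the inequalities are strict at $p'$.

The chain $P_{p'}$ is irreducible and has stationary law $\pi$, so $F(p')=F(p)$. Also $p'\ge\zeta\delta q$. Lemma 4.1 gives $d(p',q)\le\varepsilon$.

The indices $i>\kappa$ with $p'_i=\zeta p_i$ have total $q$-mass at least $\tau_{\kappa+S}$ and total $p'$-mass at most $\zeta$. They contribute at least $\tau_{\kappa+S}-\zeta$ to $d(p',q)$. Adding the contribution of the indices $i\le\kappa$ proves the lemma. ∎

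### C.4 Proof of Lemma 4.4

Let $\pi$, $H$ and $C$ refer to $P=P_p$, and define

$$c_i=p_i\sum_{s,t}\pi_sM_i(s,t)\,C(s,t).$$

Lemma A.4 gives $\sum_ic_i\le2S$.

Fix $v$ with $\sum_iv_i=0$. Put $R=\sum_ic_i|v_i|/p_i$ and $w_{st}=\sum_iv_iM_i(s,t)$. With $b_{st}=e_s-e_t$, we have

$$I-P_{p+zv}=I-P+zD,\qquad D=\sum_{s,t}w_{st}\,e_sb_{st}^\top,\qquad\sum_{s,t}|w_{st}|\,\pi_sC(s,t)\le R.\tag{8}$$

Fix a state $x$ and define

$$G(s,u)=\pi_u\big(H(s,x)+H(x,u)-H(s,u)\big).$$

Row $x$ and column $x$ of $G$ vanish. By (5), $(I-P)Ge_u$ agrees with $e_u$ outside coordinate $x$. So $G$ is the inverse of $I-P$ with row and column $x$ removed, padded with zeros. By Lemma A.3,

$$\frac{Z_x(p+zv)}{Z_x(p)}=\det(I+zGD)=1+z\operatorname{tr}(GD)+\frac{z^2}2\Big[(\operatorname{tr}GD)^2-\operatorname{tr}\big((GD)^2\big)\Big]+O(z^3).$$

The triangle inequality for hitting times gives a bound that does not depend on $x$:

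$$|b_{st}^\top Ge_u|=\pi_u\,\big|H(s,x)-H(t,x)+H(t,u)-H(s,u)\big|\le\pi_uC(s,t).$$

Together with (8), it yields

$$|\operatorname{tr}(GD)|=\Big|\sum_{s,t}w_{st}\,b_{st}^\top Ge_s\Big|\le R$$

and

$$\big|\operatorname{tr}\big((GD)^2\big)\big|=\Big|\sum_{s,t}\sum_{s',t'}w_{st}w_{s't'}\,(b_{st}^\top Ge_{s'})(b_{s't'}^\top Ge_s)\Big|\le R^2 .$$

Thus the derivatives at $z=0$ satisfy $|Z_x'|\le RZ_x$ and $|Z_x''|\le2R^2Z_x$ for every $x$. Summing over $x$ gives the same bounds for $Z_+$ and $Z_-$. Finally,

$$F''=\frac{Z_+''}{Z_+}-\Big(\frac{Z_+'}{Z_+}\Big)^2-\frac{Z_-''}{Z_-}+\Big(\frac{Z_-'}{Z_-}\Big)^2\ge-5R^2 .\qquad∎$$

### C.5 Proof of Lemma 4.5

Write $p(z)=q+\sum_lz_l(e_{2l}-e_{2l-1})$. On the box $|z_l|\le a_l$ we have $p(z)\ge q/2$. Let $z$ maximize

$$F(p(z))+\sum_{l\in I}\lambda_lz_l^2,\qquad\lambda_l=\frac{160S^2a_l^2}{a^2q_{2l}^2},$$

over this box. Comparing with $z=0$ gives $F(p(z))\ge F(q)-\sum_l\lambda_la_l^2$, which is the stated bound on $F$.

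Let $c_i$ be the numbers from Lemma 4.4 at $p(z)$. Suppose $|z_l|<a_l$. The second derivative of the objective in $z_l$ is then nonpositive. Both coordinates $2l-1$ and $2l$ of $p(z)$ are at least $q_{2l}/2$, so Lemma 4.4 gives

$$2\lambda_l\le\frac{20\,(c_{2l-1}+c_{2l})^2}{q_{2l}^2},\qquad\text{that is,}\qquad c_{2l-1}+c_{2l}\ge\frac{4Sa_l}{a}.$$

Since $\sum_ic_i\le2S$, these indices $l$ satisfy $\sum a_l\le a/2$. All other indices have $|z_l|=a_l$. Hence $\sum_l|z_l|\ge a/2$. ∎

### C.6 Proof of Lemma 4.6

Let $k=2^{19}S$ and $\kappa=k-S$. Then $k\ge2^{14}\Lambda$, so $r(k)$ is given by (2). Call $\sum_{i\le\min\{\kappa,n\}}(q_i-p_i)_+$ the *deficit* of $p$. By Lemma 4.3, it suffices to find one plausible distribution with deficit at least $2\Lambda L_k/k$, and another with deficit at least $2\sqrt\Lambda V_k/k$. Averaging the two resulting inequalities then gives $\varepsilon+\zeta\ge r(k)$.

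*The first distribution.* Let $A$ be the set of odd $i\le\min\{\kappa,n\}$. Since $q$ is sorted,

$$q(A)\ge h_\kappa/2\ge h_k/4\ge L_k/4,\qquad q(A^c)\ge\tau_1/2\ge L_k/2 .$$

Move mass $2\Lambda L_k/k$ from $A$ to $A^c$, proportionally to $q$ within each set. All ratios $p_i/q_i$ lie in $[1-8\Lambda/k,\ 1+4\Lambda/k]$. The logarithm of the spread is therefore at most $20\Lambda/k\le\Lambda/S$. By Lemma 4.2, $p$ is plausible, and its deficit is at least $2\Lambda L_k/k$.

*The second distribution.* Let $W=\sum_lq_{2l}^{2/3}$, summed over $2l\le\min\{\kappa,n\}$. Since $q$ is sorted and $\kappa-1\ge(k-1)/2$,

$$W\ge\frac12\sum_{i=2}^\kappa q_i^{2/3}\ge\frac14V_k^{2/3}.$$

Put $\beta=64\sqrt{\Lambda W}/k$. Among these $l$, let $I$ contain those with $q_{2l}^{1/3}\ge2\beta$. The omitted indices contribute to $W$ at most

$$\frac k2\cdot4\beta^2=\frac{2^{13}\Lambda W}{k}\le\frac W2 .$$

For $l\in I$, set $a_l=\beta q_{2l}^{2/3}$. Then $a_l\le q_{2l}/2$, the sum $a=\sum_l a_l$ is at least $\beta W/2$, and $\sum_la_l^4/q_{2l}^2=\beta^3a$. Lemma 4.5 gives a distribution $p\ge q/2$ with

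$$F(q)-F(p)\le\frac{160S^2\beta^3}{a}\le\frac{320S^2\beta^2}{W}=320\cdot2^{12}\,\frac{S^2}{k^2}\,\Lambda\le\Lambda .$$

So $p$ is plausible. Its deficit is

$$\sum_l|z_l|\ge\frac{\beta W}4=\frac{16\sqrt\Lambda\,W^{3/2}}{k}\ge\frac{2\sqrt\Lambda\,V_k}{k}.\qquad∎$$

### C.7 Proof of Lemma 4.7

Let $k=8S$. Then $k\le\Lambda/3$, so $r(k)$ is given by (3). Since $B^8\le e^{\Lambda/S}$, Lemma 4.2 shows that every positive distribution with spread at most $B^8$ is plausible. We bound the two terms of (3) in turn.

*The first term.* The odd symbols have mass at least $1/2$, and the even symbols have mass at least $\tau_1/2$. Move mass $\min\{B\tau_1,1/4\}$ from the odd to the even symbols, proportionally to $q$ within each class. The spread is at most $2(1+2B)\le B^8$. By Lemma 4.3,

$$\varepsilon+\zeta\ge\min\{B\tau_1,1/4\}.$$

*The second term.* For a set $A$ with $q(A)\ge B^{-4}$, let $p^A$ be the distribution proportional to $B^8q_i$ on $A$ and to $q_i$ elsewhere. It is plausible, and $p^A_i\le B^{-4}q_i$ for $i\notin A$. Put $N=kB^3$.

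Suppose first that $\tau_N\ge B^{-4}$. Apply Lemma 4.3 to $p^A$ with $A=\{i>N\}$ and $\kappa=N$. Every $i>N$ has $q_i\le h_N/N$, so

$$\varepsilon+\zeta\ge\tau_{N+S}+(1-B^{-4})h_N\ge1-\frac{Sh_N}{N}-\frac{h_N}{B^4}=1-\frac g8-\frac gB\ge1-g .$$

Suppose instead that $\tau_N<B^{-4}$. Then $g\ge1/(2B^3)\ge2B^{-4}$. Let $A$ be the shortest interval starting at $\nu$ with $q(A)\ge B^{-4}$. It exists because $\tau_{\nu-1}>B^{-2}$, and minimality gives $q(A)\le B^{-4}+q_\nu$. By Lemma 4.3,

$$\varepsilon+\zeta\ge d(p^A,q)\ge p^A(A)-q(A)\ge1-q_\nu-2B^{-4}\ge1-q_\nu-g .$$

In both cases $\varepsilon+\zeta\ge1-q_\nu-g$. Together with the bound on the first term, this gives $r(k)\le\varepsilon+\zeta$. ∎
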